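# The Reset Complexity of Distributionally Robust Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard value-based reinforcement learning (RL) needs one transition from each state it sees. Under Bellman completeness and coverage, this suffices to learn a near-optimal policy however large the state space is. Distributionally robust Q-learning instead resets the simulator and draws a batch of unbounded size from the same state. We show that, with function approximation, no algorithm can avoid such batches for the usual ambiguity sets, and we measure how large they must be.

Suppose the learner visits $n$ states and draws $k$ transitions at each, under the robust versions of completeness and coverage. For total variation balls and $n\ge\mathrm{poly}(k)$, the minimax suboptimality has exact order $k^{-1/2}\min\{k,\log n\}^{-3/2}$. With polynomially many samples, accuracy $\epsilon$ therefore requires $k\gtrsim\epsilon^{-2}/\log^3(1/\epsilon)$. For every $\phi$-divergence ball with a finite generator, a bounded $k$ leaves an error that no amount of data removes. For Kullback–Leibler balls, the smallest sufficient $k$ lies between $\epsilon^{-1/3}$ and $\epsilon^{-1/2}$ up to logarithms, exponentially below what any estimator of the robust Bellman operator needs. Finally, among law-invariant ambiguity sets, $k=1$ suffices exactly for those generated by expectiles and contamination.

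## 1. Introduction

A policy trained in a simulator is usually deployed somewhere slightly different. Distributionally robust RL prepares for this by maximizing the worst-case return over a ball around each nominal transition law. Liu et al. (2022) carried Q-learning over to this setting for Kullback–Leibler (KL) balls. One of their reasons for seeking a model-free method was that such methods extend more readily to function approximation.

Their algorithm differs from Q-learning in how it uses the simulator. Each update draws $2^{N+1}$ transitions from the same state, with $N$ geometric. In a tabular problem this matters little, since every state is revisited anyway. In a large problem it matters for two reasons.

1. **Resets may be unavailable.** Logged data and physical systems provide one transition from a state that is never seen again.
2. **Generalization should replace repetition.** In standard RL, a suitable function class pools single transitions from many states, and no individual backup has to be accurate.

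The robust backup is nonlinear in the nominal law, so the usual way of pooling is biased. That alone does not rule out a better algorithm. This leads to the following question:

*With a complete function class and well-covered data, how many transitions from the same state does distributionally robust RL need?*

### 1.1. Related Work

Tabular robust Q-learning has been analyzed with multilevel batches (Liu et al., 2022; Wang et al., 2023), truncated multilevel batches (Y. Wang et al., 2024) and mini-batches (S. Wang et al., 2024). Tabular methods with one transition per update also exist (Liang et al., 2024; Jiao & Li, 2026; Wang & Zhang, 2026). They visit each state many times.

With function approximation, completeness and coverage suffice for standard RL (Munos & Szepesvári, 2008; Chen & Jiang, 2019). Robust guarantees assume more. Panaganti et al. (2022) need a second function class that represents the optimal dual variables, and Blanchet et al. (2023) need a class containing the model. Zhou et al. (2023) design ambiguity sets that are easier to sample, while Gadot et al. (2024) resample among several next states.

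Our question is also connected to elicitation. Expectiles are the only elicitable coherent risk measures (Bellini & Bignozzi, 2015; Ziegel, 2016; Delbaen et al., 2016), and they have been used in RL (Mihatsch & Neuneier, 2002; Clavier et al., 2024). Casalaina-Martin et al. (2017) and Frongillo et al. (2019) study losses that take several observations at once. The former show that coinciding mixtures of product laws on two level sets obstruct exact elicitation. Our Definition 3.1 is a quantitative version of that obstruction.

### 1.2. Our Contributions

We bound the minimax error above and below by one modulus of the ambiguity set (Theorem 3.3), and then evaluate it.

- **Total variation.** We determine the trade-off between resets and data up to constants (Theorem 3.4). At polynomial sample size, the learner needs nearly the $\epsilon^{-2}$ resets that would solve a single state in isolation. With unlimited data, $\Theta(\epsilon^{-1/2})$ resets are necessary and sufficient.
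- **General divergences.** No bounded number of resets suffices for any $\phi$-divergence ball with a finite generator (Theorem 3.5).
- **KL.** Polynomially many resets are necessary and sufficient, with no assumption on the smallest transition probability. Estimating the backup with bias $\epsilon$ takes $e^{\Omega(1/\epsilon)}$ of them (Theorem 3.6).
- **No resets.** We identify the law-invariant ambiguity sets that can be learned from trajectories (Theorem 3.7).

### 1.3. Comparison with Existing Work

Known barriers in RL with function approximation arise when completeness fails (Duan et al., 2021; Foster et al., 2022). The barrier of Lu et al. (2024) for online robust RL comes from states that the training data cannot reach. Our hard instances have exact completeness, constant coverage, two candidate functions and one decision. In particular, the dual-class assumption of Panaganti et al. (2022) cannot simply be dropped. We know of no earlier bounds, for arbitrary algorithms, on the resets that robust RL needs under these assumptions.

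Several tools are classical. Estimation by tests between convex hulls is due to Le Cam (1973) and Birgé (1983). Moment matching is standard (Lepski et al., 1999; Vinayak et al., 2019); the added difficulty here is that completeness confines each prior to one level set. Our sign-change and polynomial arguments draw on work on polynomial threshold functions (Minsky & Papert, 1969; Beigel et al., 1995; Klivans & Servedio, 2008). Theorem 3.7 transfers the known characterization of expectiles to RL.

## 2. Distributionally Robust Policy Learning with Limited Resets

### 2.1. The Robust Formulation

An MDP has finite state and action spaces $\mathcal S,\mathcal A$, known rewards $r(s,a)\in[0,1]$, unknown nominal transition laws $p_{s,a}$, a discount $\gamma\in(0,1)$ and an initial law $\mu_0$. The adversary may replace each $p_{s,a}$ by any member of a compact set $\mathcal U(p_{s,a})$. We consider law-invariant sets, meaning that

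$$\sigma_p(V):=\min_{q\in\mathcal U(p)}\mathbb E_qV=(1-\omega)\,\rho(\text{law of }V\text{ under }p)+\omega\min_{\mathcal S}V. \tag{1}$$

Here $\omega\in[0,1)$, and $\rho$ is a functional of finitely supported laws, also written $\rho(X)$. It satisfies

$$\rho(aX+b)=a\rho(X)+b\quad(a\ge0),\qquad \min X\le\rho(X)\le\rho(\mathbb E[X\mid Y]). \tag{2}$$

The main examples are as follows.

- **$\phi$-divergence balls** are $\{q\ll p:\mathbb E_p\phi(q/p)\le\delta\}$ with $\delta>0$. The generator $\phi:[0,\infty)\to[0,\infty)$ is continuous and convex, with $\phi(1)=0$. Here $\omega=0$. This covers KL, $\chi^2$, Hellinger and Jensen–Shannon.
- **Total variation (TV) balls** of radius $\delta\in(0,1)$ have $\omega=\delta$. The functional $\rho$ is the mean of the lowest $\alpha=1-\delta$ fraction of the law.
- **Expectile sets** are $\{q\propto wp:1\le w\le\kappa\}$. Here $\omega=0$, and $\rho(X)=e_\kappa(X)$ is the root $y$ of $\mathbb E(X-y)_+=\kappa\,\mathbb E(y-X)_+$.

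Taking $\rho$ to be the mean and $\omega>0$ gives contamination sets.

We normalize values to $[0,1]$. With $V_f=\max_af(\cdot,a)$, the robust Bellman operator is

$$\mathcal Tf(s,a)=(1-\gamma)r(s,a)+\gamma\,\sigma_{p_{s,a}}(V_f).$$

It is a contraction whose fixed point is the optimal robust Q-function $Q^*$ (Iyengar, 2005). Write $V^\pi$ for the robust value of a stationary policy, $J(\pi)=\mathbb E_{\mu_0}V^\pi$, and $J^*=\max_\pi J(\pi)$.

### 2.2. Function Approximation and Resets

The learner is given a finite class $\mathcal F\subset[0,1]^{\mathcal S\times\mathcal A}$ and a law $\mu$ on $\mathcal S\times\mathcal A$. Call $\nu$ *admissible* if it is the law of $(s_t,a_t)$ at some time $t$, starting from $\mu_0$, under some policy and some kernel allowed to the adversary.

**Assumption 2.1 (Completeness).** $\mathcal T\mathcal F\subseteq\mathcal F$.

**Assumption 2.2 (Coverage).** $\mathbb E_\nu|f-f'|\le C_\mu\,\mathbb E_\mu|f-f'|$ for all $f,f'\in\mathcal F$ and all admissible $\nu$.

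Assumption 2.2 holds in particular if $\nu\le C_\mu\mu$ for every admissible $\nu$.

**Definition 2.3.** A *$(k,n)$-learner* makes at most $n$ visits, chosen adaptively. A visit is to a fresh draw from $\mu$ or $\mu_0$, or to a next state sampled earlier; each sampled next state allows one visit. During a visit, the learner draws at most $k$ transitions from that state, with actions of its choice. It then outputs a policy $\hat\pi$.

The case $k=1$ includes offline data and online trajectories. Fix $\gamma$, $C_\mu\ge4$ and $F\ge2$, and define

$$\mathrm{Err}(k,n)=\sup_{(\mathcal S,\mathcal A,r,\mu_0,\mu,\mathcal F):\,|\mathcal F|\le F}\ \inf_{(k,n)\text{-learner}}\ \sup_p\ \mathbb E[J^*-J(\hat\pi)],$$

where $p$ ranges over kernels satisfying both assumptions. Constants $c,C$ may depend on the ambiguity set, $\gamma$, $C_\mu$ and $F$.

### 2.3. Dual Forms

**Lemma 2.4** (Rockafellar & Uryasev, 2002; Hu & Hong, 2013)**.** *For $X$ with values in $[0,1]$,*

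$$\rho_{\rm TV}(X)=\max_{\eta\in[0,1]}\Big\{\eta-\tfrac1\alpha\mathbb E(\eta-X)_+\Big\},\qquad \rho_{\rm KL}(X)=\max_{\beta\ge0}\Big\{-\beta\log\mathbb Ee^{-X/\beta}-\beta\delta\Big\}.$$

*Both objectives are concave. The second is extended by continuity to $\beta=0$, where it equals $\min X$.*

A $\phi$-divergence is jointly convex, so the corresponding $\rho$ is convex in the law. On a fixed finite support, it is therefore continuous wherever all masses are positive.

## 3. Robust Q-Learning by Testing

### 3.1. What $k$ Transitions Reveal

Suppose many states share one robust backup but have different next-state laws. A learner that sees each state once observes only a mixture of product laws.

**Definition 3.1.** A *$k$-mixture at level $y$* is a finite convex combination of laws $P^{\otimes k}$, where each $P$ is finitely supported in $[0,1]$ and $\rho(P)=y$. Define

$$\Delta(k,\tau)=\sup\big\{|y_1-y_0|:\ \mathrm{TV}(M_0,M_1)\le\tau\text{ for some $k$-mixtures $M_0,M_1$ at levels }y_0,y_1\big\}.$$

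### 3.2. The Algorithm

The algorithm never estimates a backup. It tests one proposed value against another.

Fix $\tau\in(0,1]$. For $f,f'\in\mathcal F$ let $D_{f,f'}=\{(s,a):|f-f'|>\Delta(k,\tau)\}$. At a pair in this set, the hypotheses $\mathcal Tf=f$ and $\mathcal Tf=f'$ prescribe, through (1), two values of $\rho(V_f(s'))$ more than $\Delta(k,\tau)$ apart.

Apply Lemma A.2 to the $k$-mixtures at these two levels that are supported on the range of $V_f$. It gives a statistic $\psi^{s,a}_{f,f'}\in[-1,1]$ of $k$ next-state values. Its mean is at most $-\tau/2$ under the first hypothesis and at least $\tau/2$ under the second. Off $D_{f,f'}$, set the statistic to zero.

> **Algorithm 1** Robust Q-Learning by Testing
>
> **Input:** $k$, $n$, $\tau$. Set $\varepsilon=16\log(2nF)/(n\tau^2)$.
>
> 1. For $i=1,\dots,n$, draw $(s_i,a_i)\sim\mu$ and $k$ next states $s'_{i1},\dots,s'_{ik}$.
> 2. Discard $f\in\mathcal F$ if some $f'\in\mathcal F$ has $\mu(D_{f,f'})\ge\varepsilon$ and
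> $$\textstyle\sum_{i=1}^n\psi^{s_i,a_i}_{f,f'}\big(V_f(s'_{i1}),\dots,V_f(s'_{ik})\big)\ge0.$$
> 3. Return the greedy policy of any remaining $f$, or any policy if none remains.

**Remark 3.2.** The algorithm enumerates $\mathcal F$. Our results concern information, and we make no claim of computational efficiency.

### 3.3.Oretical Guarantees

**Theorem 3.3.** *For every ambiguity set of the form (1), all $k,n\ge1$ and all $\tau\in(0,1]$,*

$$\frac{\gamma(1-\gamma)(1-\omega)}8\,\Delta\Big(k,\frac1{4n}\Big)\ \le\ \mathrm{Err}(k,n)\ \le\ \frac{3C_\mu}{1-\gamma}\Big(\Delta(k,\tau)+\frac{16\log(2nF)}{n\tau^2}\Big).$$

*Proof of the upper bound.* The iterates $\mathcal T^jf$ stay in the finite set $\mathcal F$ and converge to $Q^*$, so $Q^*\in\mathcal F$. Let $Y$ be one summand in Step 2, for a pair with $\mu(D_{f,f'})\ge\varepsilon$. If $f=Q^*$, then $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbb Ee^{\tau Y/4}\le1+\mu(D_{f,f'})\big(-\tau^2/8+\tau^2/16\big)\le e^{-\varepsilon\tau^2/16}.$$

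If instead $f'=\mathcal Tf$, the same bound holds for $-Y$.

Apply Markov's inequality and a union bound over at most $2F$ pairs. With probability at least $1-1/n$, the function $Q^*$ survives and every $f$ with $\mu(D_{f,\mathcal Tf})\ge\varepsilon$ is discarded. Every survivor then has $\mathbb E_\mu|f-\mathcal Tf|\le\Delta(k,\tau)+\varepsilon$. Lemma A.1 and $1/n\le\varepsilon$ finish the proof. □

The lower bound is proved in Appendix B. Our main result evaluates the modulus for TV balls.

**Theorem 3.4.** *For TV balls of any radius $\delta\in(0,1)$,*

$$\frac{c}{\sqrt k\,\min\{k,\log n\}^{3/2}}\ \le\ \mathrm{Err}(k,n)\ \le\ \frac{C}{\sqrt k\,\min\{k,\log n\}^{3/2}}.$$

*The lower bound holds for all $k\ge1$ and $n\ge2$, and the upper bound for $n\ge(2k)^C$.*

Thus accuracy $\epsilon$ requires $k\gtrsim\max\{\epsilon^{-1/2},\ \epsilon^{-2}/\log^3n\}$. Without resets, the error stays above a constant for every $n$.

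The proof is in Appendix C. For the lower bound, the level sets of $\rho$ contain polygonal arcs. A parabola running along two nearby arcs meets them alternately, and finite differences along it produce nearly identical mixtures. For the upper bound, we weight the dual objective by a polynomial concentrated near the proposed maximum. This maximum is an endpoint of the objective's range, where degree $L$ resolves distances of order $L^{-2}$.

**Theorem 3.5.** *For every $\phi$-divergence ball as in Section 2.1 and every $k$, $\inf_n\mathrm{Err}(k,n)>0$. If $\phi(t)/t\to\infty$ as $t\to\infty$, then in fact $\Delta(k,0)>0$.*

The second statement covers KL and $\chi^2$. It says that two populations of states with different robust values can generate exactly the same law of batches.

**Theorem 3.6.** *For KL balls of any radius, the following hold.*

*(a) For all $k$ and $n$,*
$$\mathrm{Err}(k,n)\ge\frac c{k^3\log(2k)}+\frac c{\log(4nk)}.$$

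*(b) For $\epsilon\in(0,1)$, $\mathrm{Err}(k,n)\le\epsilon$ whenever*
$$k\ge C\epsilon^{-1/2}\log^2(2/\epsilon)\quad\text{and}\quad\log n\ge C\epsilon^{-1}\log^2(2/\epsilon).$$

*(c) For $k\ge C$, every estimator of $\rho$ from at most $k$ samples has bias at least $c/\log k$ at some law.*

By (c), any method that needs a backup estimate with uniformly small bias requires batches of size $e^{\Omega(1/\epsilon)}$. This includes every truncation of the multilevel estimator. Testing reduces the batch to $\tilde O(\epsilon^{-1/2})$.

The total sample size in (b) is exponential. By (a), this is unavoidable whatever the batch size, and its logarithm is optimal up to a factor $\log^2(2/\epsilon)$. Theorems 3.5 and 3.6 are proved in Appendices D and E.

**Theorem 3.7.** *For an ambiguity set of the form (1), $\mathrm{Err}(1,n)\to0$ if and only if $\rho=e_\kappa$ for some $\kappa\ge1$.*

The proof is in Appendix F.

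## 4. A Numerical Example

Table 1 gives an exactly computed instance of the family in Appendix C, for the TV ball of radius $1/2$.

*Table 1.* Probabilities of five next-state values, and the mean $\rho$ of the lower half of each law. All entries are in units of $1/256$.

| Type | $0$ | $1/2$ | $5/8$ | $7/8$ | $1$ | $\rho$ |
|---|---|---|---|---|---|---|
| 0 | 64 | 64 | 16 | 16 | 96 | 64 |
| 1 | 65 | 55 | 16 | 16 | 104 | 65 |
| 2 | 68 | 44 | 16 | 16 | 112 | 64 |
| 3 | 73 | 31 | 16 | 16 | 120 | 65 |
| 4 | 80 | 16 | 16 | 16 | 128 | 64 |

In one environment, states have types $0,2,4$ in proportions $1:6:1$, and every state has $\rho=64/256$. In another, they have types $1,3$ in equal proportions, and every state has $\rho=65/256$. In both, one transition from a random state has law $(69,43,16,16,112)/256$. Knowing that all states share a value does not help the learner decide which value it is.

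## 5. Conclusion

Completeness and coverage let standard RL replace repetition by generalization. For the usual robust formulations they do not. The unbounded batches of distributionally robust Q-learning reflect a property of the problem, and for TV balls we have found the exact trade-off between resets and data.

Three questions remain. For KL we have only placed the reset exponent in $[1/3,1/2]$. For $\chi^2$ our lower bound is qualitative. Finally, our upper bounds use exact completeness and enumeration, and efficient versions that tolerate misspecification would be useful.

## A. Technical Lemmas

The first lemma is the robust form of a standard residual bound (Xie & Jiang, 2020).

**Lemma A.1.** *If $\pi_f$ is greedy for $f\in\mathcal F$, then $J^*-J(\pi_f)\le\frac{2C_\mu}{1-\gamma}\mathbb E_\mu|f-\mathcal Tf|$.*

*Proof.* Let $e=|f-\mathcal Tf|$, and let $\pi^*$ be optimal with value $V^*$. If $q$ attains $\sigma_p(V')$, then $\sigma_p(V)-\sigma_p(V')\le\mathbb E_q[V-V']$. Hence there are allowed kernels $q,q'$ with

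$$V^*(s)-V_f(s)\le e(s,\pi^*(s))+\gamma\,\mathbb E_q[V^*-V_f],$$

$$V_f(s)-V^{\pi_f}(s)\le e(s,\pi_f(s))+\gamma\,\mathbb E_{q'}[V_f-V^{\pi_f}].$$

Iterate both inequalities, average over $\mu_0$, and apply Assumption 2.2 to $f$ and $\mathcal Tf$. □

**Lemma A.2.** *Let $K_0,K_1$ be convex sets of laws on a finite set, with $\mathrm{TV}(M_0,M_1)\ge\tau$ for all $M_b\in K_b$, where $\tau\le1$. Then some $\psi$ with values in $[-1,1]$ has mean at most $-\tau/2$ on $K_0$ and at least $\tau/2$ on $K_1$.*

*Proof.* If either set is empty, take a constant. Otherwise, the minimax theorem applied to the closures gives $\varphi$ with values in $[0,1]$ and $\inf_{K_1}\mathbb E\varphi-\sup_{K_0}\mathbb E\varphi\ge\tau$. Subtract the midpoint of these two numbers. □

The next lemma says that a low-degree curve cannot follow a steep staircase.

**Lemma A.3.** *Let $P_{a,p}$ be laws on a fixed finite subset of $[0,1]$, affine in two real parameters $(a,p)$. Let $I_1,\dots,I_{k+1}\subset[0,1]$ be closed intervals of length at least $h$. Let $W_1,\dots,W_{k+1}$ be compact intervals at pairwise distance more than $2\Lambda$, where $e^\Lambda>k(4/h)^k$.*

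*Suppose that $\rho(P_{a,e^{-\ell}})$ is continuous on each $I_i\times W_i$. Suppose also that, for every $i$ and every $a\in I_i$, it takes both of two fixed values $y_0,y_1$ as $\ell$ ranges over $W_i$. Then $\Delta(k,0)\ge|y_1-y_0|$.*

*Proof.* Let $K_b$ be the convex hull of the laws $P_{a,e^{-\ell}}^{\otimes k}$ with $(a,\ell)\in\bigcup_iI_i\times W_i$ and level $y_b$. Both hulls are compact. If they meet, we are done.

Otherwise a linear functional separates them strictly. This gives a nonzero polynomial
$$\Psi(a,p)=\sum_{j=0}^kA_j(a)p^j,\qquad \deg A_j\le k,$$
with opposite signs at the two levels. So for every $a\in I_i$ there is an $\ell\in W_i$ with $\Psi(a,e^{-\ell})=0$.

Let $\|A_j\|=\max_{[0,1]}|A_j|$. The function $\ell\mapsto\max_j(\log\|A_j\|-j\ell)$ has at most $k$ breakpoints, so some $W_i$ is farther than $\Lambda$ from all of them. One index $j$ attains the maximum throughout the $\Lambda$-neighborhood of this $W_i$. Comparing terms at $\ell\pm\Lambda$ gives

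$$\|A_{j'}\|e^{-j'\ell}\le e^{-\Lambda}\|A_j\|e^{-j\ell}\qquad(\ell\in W_i,\ j'\ne j).$$

The zeros of $\Psi$ therefore force $|A_j|\le ke^{-\Lambda}\|A_j\|$ on $I_i$. Chebyshev's extrapolation inequality states that $\|A\|\le(4/h)^k\max_{I}|A|$ when $\deg A\le k$ and $I\subset[0,1]$ is an interval of length at least $h$. It yields $\|A_j\|<\|A_j\|$, a contradiction. □

## B. Proof of the Lower Bound in Theorem 3.3

*Proof.* Take $k$-mixtures $M_b=\int P^{\otimes k}d\Pi_b(P)$ at levels $y_0<y_1$ with $\mathrm{TV}(M_0,M_1)\le1/(4n)$. Let $\mathcal X$ be the finite union of the supports of the laws $P$.

The MDP has two actions and three kinds of states.

- A sink is absorbing and has reward $0$.
- Each outcome state $x\in\mathcal X$ has reward $x$ and leads to the sink.
- There are $N=4n^2$ start states. The *safe* action has reward $\gamma(1-\omega)(y_0+y_1)/2$ and leads to the sink. The *risky* action at $s$ has reward $0$ and leads to an outcome drawn from a law $P_s$.

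Let $\mu_0$ be uniform on the start states. Let $\mu$ spread half its mass uniformly over their state-action pairs and half uniformly over the other pairs. Under hypothesis $b$, draw the laws $P_s$ independently from $\Pi_b$.

Put $\zeta=\gamma(1-\gamma)(1-\omega)$. Define $Q_b$ to equal $0$ at the sink, $(1-\gamma)x$ at outcome $x$, $\zeta(y_0+y_1)/2$ at safe pairs and $\zeta y_b$ at risky pairs. Let $\mathcal F=\{Q_0,Q_1\}$.

For every realization under hypothesis $b$, equations (1) and (2) give $\mathcal TQ_0=\mathcal TQ_1=Q_b$, so Assumption 2.1 holds. The difference $Q_1-Q_0$ is constant on the risky pairs and zero elsewhere. Those pairs have $\mu$-mass $1/4$, so Assumption 2.2 holds with constant $4$.

Start states are reached only through fresh draws, and the probability that one is drawn twice is at most $n^2/(2N)=1/8$. Give the learner $k$ risky transitions at every such visit. Up to a TV error of $1/8$, its output is then a randomized function of $n$ independent draws from $M_b$, and this function does not depend on $b$. The two laws of $\hat\pi$ are thus within $1/8+1/8+1/4=1/2$ in TV.

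Let $\theta$ be the probability that $\hat\pi$ takes the risky action under $\mu_0$, and let $G=\zeta(y_1-y_0)/2$. The suboptimality is $G\theta$ under hypothesis $0$ and $G(1-\theta)$ under hypothesis $1$. The two expectations sum to at least $G/2$. Hence some realization has expected suboptimality at least $G/4$. Take the supremum over the pair of mixtures. □

The same proof applies to a generative model in which each pair may be queried at most $k$ times and at most $n$ states are queried.

## C. Proof of Theorem 3.4

*Lower bound.* Let $1\le m\le k+1$, $\alpha'=\min\{\alpha,1-\alpha\}$ and $w=\frac{\alpha'}8\sqrt{m/k}$, so that $w\le\alpha'/5$. For $u\in[0,1]$, let $P_u$ have

- mass $\alpha/2+wu^2/2$ at $0$;
- mass $\alpha/2-wu-wu^2/2$ at $1/2$;
- mass $w/m$ at each of the points $\frac12+\frac{2i-1}{4m}$, $i=1,\dots,m$;
- mass $1-\alpha-w+wu$ at $1$.

The lowest $\alpha$ of the mass consists of the first two atoms and mass $wu$ from the small atoms. Let $I(u)$ be the piecewise linear interpolant of $u^2$ at the multiples of $1/m$. Summing gives

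$$\rho(P_u)=\frac14+\frac{w}{4\alpha}\big(I(u)-u^2\big).$$

At $u=j/(2m)$, this equals $1/4$ for even $j$ and $1/4+w/(16\alpha m^2)$ for odd $j$. Hence

$$M_b=2^{1-2m}\sum_{j\equiv b\ (\mathrm{mod}\ 2)}\binom{2m}jP_{j/(2m)}^{\otimes k},\qquad b\in\{0,1\},$$

are $k$-mixtures whose levels differ by $ck^{-1/2}m^{-3/2}$.

For $|\psi|\le1$, let $f(u)=\langle\psi,P_u^{\otimes k}\rangle$, a polynomial of degree at most $2k$. By the mean value theorem for finite differences, for some $u_0\in[0,1]$,

$$\tfrac12|\langle\psi,M_0-M_1\rangle|=4^{-m}(2m)^{-2m}|f^{(2m)}(u_0)|. \tag{3}$$

If $m=k+1$, this vanishes, so $M_0=M_1$.

In general, Cauchy's estimate bounds (3) by $4^{-m}\max_{u\in\mathbb C,\,|u|\le2}|f(u)|$. For such $u$, the complex vector $P_u-P_0$ has sum zero. Cauchy–Schwarz then gives

$$\|P_u\|_1^2\le\sum_x\frac{|P_u(x)|^2}{P_0(x)}=1+\sum_x\frac{|P_u(x)-P_0(x)|^2}{P_0(x)}\le1+\frac{48w^2}{\alpha'}.$$

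So $|f(u)|\le\|P_u\|_1^k\le e^{24kw^2/\alpha'}\le2^m$, and $\mathrm{TV}(M_0,M_1)\le2^{-m}$. Take $m=\min\{k+1,\lceil\log_2(4n)\rceil\}$ and apply Theorem 3.3.

*Upper bound.* The claim is trivial for $k<16$. Otherwise fix an integer $2\le L\le k/8$ and set

$$R=\frac{20}\alpha\sqrt{L/k},\qquad h=R/L^2.$$

Let $y_1-y_0=g>0$, and let $P$ have level $y_0$ or $y_1$. For $\eta\in[0,1]$ define

$$\xi=y_1-\eta+\tfrac1\alpha(\eta-X)_+,\qquad z(\eta)=\mathbb E_P\,\xi.$$

The function $z$ is convex and $(1/\alpha)$-Lipschitz. By Lemma 2.4, its minimum is $g$ at level $y_0$ and $0$ at level $y_1$.

We use the Fejér polynomial

$$\Phi(x)=\prod_{i=1}^{L-1}\Big(1-\frac x{x_i}\Big),\qquad x_i=\sin^2\frac{i\pi}L,\qquad \Phi(\sin^2\theta)=\frac{\sin^2L\theta}{L^2\sin^2\theta}.$$

On $[0,1]$ it satisfies $0\le\Phi(x)\le\min\{1,1/(L^2x)\}$, and on $[0,L^{-2}]$ it is at least $4/\pi^2$. Since $\prod_ix_i^{-1}=4^{L-1}/L^2$, we also have $|\Phi(x)|\le(4x)^L$ for $x\ge1$.

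**The statistic.** Draw $\eta$ uniformly from $[0,1]$. Let $\Gamma$ be the indicator that the average of $\xi$ over the first $\lceil k/2\rceil$ samples is at most $R/2$.

The polynomial $(g-z)\Phi(z/R)^4$ has at most $4L$ linear factors. In each factor, replace $z$ by the average of $\xi$ over its own block of $\lfloor k/(8L)\rfloor$ further samples. Let $Z$ be the resulting product times $\Gamma$. By independence,

$$\mathbb E_PZ=\int_0^1K(\eta)\big(g-z(\eta)\big)\,d\eta,\qquad K(\eta)=\mathbb E[\Gamma\mid\eta]\,\Phi\big(z(\eta)/R\big)^4\ge0.$$

Write $x=z(\eta)/R\ge0$. Hoeffding's inequality gives $\mathbb E[\Gamma\mid\eta]\ge1/2$ for $x\le1/4$, and $\mathbb E[\Gamma\mid\eta]\le e^{-100Lx^2}$ for $x\ge1$. Combining these with the bounds on $\Phi$,

$$K\le\min\{1,(h/z)^4\}\ \text{ everywhere},\qquad K\ge c_0:=\tfrac12(2/\pi)^8\ \text{ where }z\le h. \tag{4}$$

Each block average divided by $R$ has variance at most $1$. Therefore

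$$\mathbb E[Z^2\mid\eta]\le C\,\mathbb E[\Gamma\mid\eta]\,4^{8L}\big(2(1+x)^2\big)^{4L}\le e^{C_1L}. \tag{5}$$

**Its mean.** At level $y_0$ we have $z\ge g$ everywhere, so $\mathbb E_PZ\le0$.

At level $y_1$, let $v(t)$ be the length of $\{\eta:z(\eta)\le t\}$. Since $z$ is convex with minimum zero, $v(\lambda t)\le\lambda v(t)$ for $\lambda\ge1$. Splitting into the ranges $2^ih<z\le2^{i+1}h$ and using (4),

$$\int Kz\,d\eta\le hv(h)+\sum_{i\ge0}2^{-3i}h\cdot2^{i+1}v(h)\le4hv(h),\qquad\int K\,d\eta\ge c_0v(h).$$

Suppose $g\ge5h/c_0$. Then $h\le1$, so the Lipschitz bound gives $v(h)\ge\alpha h$. It follows that
$$\mathbb E_PZ\ge hv(h)\ge\alpha h^2\ge\alpha k^{-4}.$$

**Conclusion.** These bounds pass to $k$-mixtures $M_0,M_1$ at the two levels. By Cauchy–Schwarz and (5),

$$\alpha^2k^{-8}\le(\mathbb E_{M_1}Z-\mathbb E_{M_0}Z)^2\le4e^{C_1L}\,\mathrm{TV}(M_0,M_1).$$

So $\Delta(k,\tau)\le5h/c_0=Ck^{-1/2}L^{-3/2}$ whenever $\tau<\alpha^2k^{-8}e^{-C_1L}/4$.

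Take $\tau=n^{-1/4}$ and $L=\lfloor\min\{k/8,\ \log n/(8C_1)\}\rfloor$. For $n\ge(2k)^C$ with $C$ large, we have $L\ge2$ and the condition on $\tau$ holds. The remaining term in Theorem 3.3 is $O(n^{-1/2}\log(2nF))=O(k^{-2})$. □

## D. Proof of Theorem 3.5

*Proof.* Let
$$d(u\|v)=v\phi(u/v)+(1-v)\phi\Big(\frac{1-u}{1-v}\Big).$$
By Jensen's inequality, the adversary can give mass $u$ to an event of nominal mass $v\in(0,1)$ exactly when $d(u\|v)\le\delta$. Let $U(v)$ be the largest such $u$.

**Linear growth.** Suppose $\phi(t)\le C(1+t)$. Then $\limsup_{v\to0}d(u\|v)\le Cu+\phi(1-u)<\delta$ for some $u>0$. For all small $v$, the law with mass $v$ at $0$ and $1-v$ at $1$ therefore has $\rho\le1-u$. Its $k$-fold product is within $kv$ in TV of that of the point mass at $1$. Hence $\Delta(k,\tau)\ge u$ for every $\tau>0$.

**Superlinear growth.** Now $U(v)\to0$ as $v\to0$. The convex function $d(1\|v)$ tends to $\infty$ at $0$ and to $0$ at $1$. So there is $\theta\in(0,1)$ such that $d(1\|v)\le\delta$ exactly when $v\ge\theta$. In particular, the adversary can condition on any event of mass at least $\theta$.

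Put $m=k+1$ and $\nu=\min\{\theta,1-\theta\}/(4m)$. By compactness, there is $b>0$ with $U\le1-b$ on $[\theta/2,\theta-\nu/4]$. Fix $\Lambda$ as in Lemma A.3 for $h=\nu/2$.

For points $0<x_1<\dots<x_m$ chosen below, let $P_{a,p}$ have mass $p\le\nu/4$ at $-1$, mass $a$ at $0$, mass $\nu$ at each $x_i$, and the rest at $1$. For $a\in I_i:=[\theta-i\nu,\ \theta-i\nu+\nu/2]$,

$$P_{a,p}(X\le x_i)\ge\theta,\qquad\theta/2\le P_{a,p}(X<x_i)\le\theta-\nu/4.$$

Conditioning on the first event shows that $\rho(P_{a,2x_i})\le-x_i$. The second bound forces the adversary to leave mass at least $b$ on $[x_i,1]$. Thus $\rho(P_{a,p})\ge bx_i-U(p)$.

Start from $x_m=\nu/8$ and work downward. Given $x_i$, choose $p_i\in(0,x_i)$ with $U(p_i)<bx_i$, and then choose $x_{i-1}<p_ie^{-2\Lambda}/2$. The intervals $W_i=[\log\frac1{2x_i},\log\frac1{p_i}]$ are more than $2\Lambda$ apart.

For every $a\in I_i$, continuity shows that $\rho(P_{a,e^{-\ell}})$ takes both values $-x_1$ and $0$ on $W_i$. Rescale the support by $x\mapsto(x+1)/2$. Lemma A.3 gives $\Delta(k,0)\ge x_1/2$.

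In both cases Theorem 3.3 completes the proof. □

## E. Proof of Theorem 3.6

Write $H(\beta)=-\beta\log\mathbb Ee^{-X/\beta}-\beta\delta$.

*Part (a), first term.* Let $P_{a,p}$ have masses $p$, $a$ and $1-a-p$ at $0$, $1/2$ and $1$. Put $\lambda=\delta+\log a$ and $\ell=\log(1/p)$. We claim that for large $T$, uniformly over $\lambda\in[\delta/3,2\delta/3]$ and $\ell\in[\delta T/4,\delta T]$,

$$\rho(P_{a,p})=\frac12-\frac\lambda{2\ell}+O\Big(\frac{\log T}{T^2}\Big). \tag{6}$$

Keeping one term of the expectation at a time gives $H(\beta)\le\min\{\beta\ell,\ \frac12-\beta\lambda\}$. Hence $\rho\le\ell/(2(\ell+\lambda))$, which is the upper half of (6).

For the lower half, take $\beta=1/(2(\ell-\log T))$, so that $e^{-1/(2\beta)}=pT$. Then $\mathbb Ee^{-X/\beta}\le e^{-1/(2\beta)}(a+1/T+pT)$, and so $H(\beta)\ge\frac12-\beta(\lambda+O(1/T))$. This proves (6).

Set $\Lambda=C_0k\log(2k)$ and $T=18(k+1)\Lambda/\delta$. For $i=1,\dots,k+1$, let $\ell_i=\delta T/3+6(i-1)\Lambda$ and

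$$I_i=\{a:\lambda T\in[\ell_i,\ell_i+\Lambda]\},\qquad W_i=[\ell_i-\Lambda,\ \ell_i+2\Lambda].$$

These parameters lie in the range of (6), and consecutive $W_i$ are $3\Lambda$ apart. Each $I_i$ has length at least $h=e^{-\delta}\delta/(18(k+1))$, so $e^\Lambda>k(4/h)^k$ for large $C_0$.

Let $y_0=\frac12-\frac1{2T}$ and $g=\Lambda/(4\delta T^2)$. For $a\in I_i$ and $\ell=\lambda T\pm\Lambda\in W_i$, equation (6) gives

$$\rho-y_0=\pm\frac\Lambda{2T\ell}+O\Big(\frac{\log T}{T^2}\Big).$$

The first term has magnitude at least $2g$. For large $C_0$, the error is at most $g$, uniformly in $k$. So $\rho$ takes both values $y_0$ and $y_0+g$ on $W_i$. Lemma A.3 gives $\Delta(k,0)\ge g\ge c/(k^3\log(2k))$, and Theorem 3.3 applies.

*Part (a), second term, and part (c).* Let $P_p$ have mass $p$ at $0$ and $1-p$ at $1$. Raising the mass at $0$ to $u\ge p$ costs at most $u\log(1/p)$ in KL divergence. Hence

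$$\rho(P_0)-\rho(P_p)\ge\delta/\log(1/p)\qquad(0<p\le e^{-\delta}). \tag{7}$$

Taking $p=\min\{e^{-\delta},1/(4nk)\}$ gives $\Delta(k,1/(4n))\ge c/\log(4nk)$. This completes (a).

The mean of an estimator under $P_p$ is a polynomial in $p$ of degree at most $k$. If the bias is at most $1$ everywhere, this polynomial is bounded by $2$ on $[0,1]$. The Markov brothers' inequality then bounds its derivative by $4k^2$. Comparing $p=0$ with $p=k^{-3}$ in (7), the bias at one of them is at least $\frac12\big(\delta/(3\log k)-4/k\big)$. This proves (c).

*Part (b).* Let $y_1-y_0=g\in(0,1]$. We first discretize the dual variable.

Let $\tilde P_\beta$ be the law proportional to $e^{-X/\beta}P$. Differentiation gives

$$H'(\beta)=D_{\rm KL}(\tilde P_\beta\|P)-\delta\ge-\delta,\qquad H''(\beta)=-\beta^{-3}\,\mathrm{Var}_{\tilde P_\beta}(X).$$

Since $H(0)\ge0$ and $H(\beta)\le1-\beta\delta$, there is a maximizer $\beta^*\in[0,1/\delta]$. For $\beta>\beta^*$, concavity gives $D_{\rm KL}(\tilde P_\beta\|P)\le\delta$.

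The log-likelihood ratio of $\tilde P_\beta$ to $P$ is $(b-X)/\beta$ for some $b\in[0,1]$. Its negative part has $\tilde P_\beta$-mean at most $1/e$. Therefore

$$\mathrm{Var}_{\tilde P_\beta}(X)\le\mathbb E_{\tilde P_\beta}|X-b|\le\beta(\delta+1),\qquad |H''(\beta)|\le(1+\delta)/\beta^2\quad(\beta>\beta^*).$$

Define $\beta_0=0$ and

$$\beta_{j+1}=\beta_j+\frac{\max\{g,\sqrt g\,\beta_j\}}{4(1+\delta)},$$

stopping at the first $\beta_m>1/\delta$. Then $m\le Cg^{-1/2}\log(2/g)$ and $\beta_m\le C$. Since $\beta_j\ge cjg$, we also have $\sum_{j=1}^m1/\beta_j\le Cg^{-1}\log(2/g)$.

If $\beta^*\in[\beta_j,\beta_{j+1})$, then $H(\beta_{j+1})\ge\rho(P)-g/4$. When the maximum in the step equals $g$, this follows from $H'\ge-\delta$. Otherwise it follows from $H'(\beta^*)=0$ and the bound on $H''$.

For $j=1,\dots,m$ put

$$v_j(P)=\frac12+\frac12\cdot\frac{e^{(y_1-H(\beta_j))/\beta_j}-1}{e^{g/\beta_j}-1}.$$

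Since $e^{(y_1-H(\beta))/\beta}=e^\delta\,\mathbb Ee^{(y_1-X)/\beta}$, each $v_j$ is the mean of a function of one sample. That function is bounded in absolute value by $B_j=Ce^{1/\beta_j}/g\ge1$.

At level $y_0$, every $v_j$ is at least $1$. At level $y_1$, every $v_j$ is at least $1/2$, and some $v_j$ is at most $5/8$, because $e^{x/4}-1\le(e^x-1)/4$.

Let $d=\lceil\log_{8/5}(m+1)\rceil$ and

$$\Psi(P)=\Big(\sum_{j=1}^mv_j^{-d}-m\Big)\prod_{j=1}^mv_j^d.$$

Then $\Psi\le0$ at level $y_0$ and $\Psi\ge2^{-md}$ at level $y_1$. Moreover, $\Psi$ is a polynomial of degree $md$ in the $v_j$. Using a separate sample for each factor gives an unbiased statistic of $md$ samples, bounded by $2m\prod_jB_j^d$.

Hence, if $k\ge Cg^{-1/2}\log^2(2/g)$, any $k$-mixtures at the two levels satisfy

$$\mathrm{TV}(M_0,M_1)\ge\frac{2^{-md}}{4m\prod_jB_j^d}\ge\exp\big(-Cg^{-1}\log^2(2/g)\big).$$

Both bounds improve as $g$ grows. Under the conditions of (b) with $C$ large, it follows that $\Delta(k,n^{-1/4})\le(1-\gamma)\epsilon/(6C_\mu)$. Theorem 3.3 with $\tau=n^{-1/4}$ completes the proof. □

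## F. Proof of Theorem 3.7

*Sufficiency.* Let $\psi_y(x)=(x-y)_+-\kappa(y-x)_+$. Every $1$-mixture at level $y$ gives $\psi_y$ mean zero. For $y_1>y_0$ we have $\psi_{y_0}\ge\psi_{y_1}+(y_1-y_0)$, and $\psi_{y_0}$ has oscillation at most $\kappa$ on $[0,1]$. So $\Delta(1,\tau)\le\kappa\tau$, and Theorem 3.3 gives $\mathrm{Err}(1,n)\to0$.

*Necessity.* By Theorem 3.3, $\Delta(1,\tau)\to0$ as $\tau\to0$. Hence $\rho$ is continuous in TV on laws in $[0,1]$. Its level sets are also convex: a mixture of laws at level $y$ is itself a law at some level, which must be $y$ because $\Delta(1,0)=0$. By (2), both properties hold on every bounded interval. Also by (2), $\rho(X)\le\mathbb EX$.

Let $Z_\theta$ take the values $1$ and $-1$ with odds $\theta:1$. By continuity there is a least $\kappa$ with $\rho(Z_\kappa)\ge0$. It satisfies $\rho(Z_\kappa)=0$ and $\kappa\ge1$. We show that $\rho=e_\kappa$.

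Suppose $e_\kappa(X)=0$ and $|X|\le B$. Round $X$ at random to $Y\in\{0,B\operatorname{sign}X\}$ with $\mathbb E[Y\mid X]=X$. The law of $Y$ is a mixture of those of $0$ and $BZ_\kappa$, so $\rho(Y)=0$. By (2), $\rho(X)\ge0$. Translating gives $\rho\ge e_\kappa$.

Conversely, suppose $\rho(X)=0$. If $\mathbb EX_-=0$, then $e_\kappa(X)\ge0$. Otherwise $\mathbb EX_+\ge\mathbb EX_->0$; put $\theta=\mathbb EX_+/\mathbb EX_-$.

Let $X'$ equal $X$ with a small probability and $0$ otherwise, so that $\rho(X')=0$. Split the probability space into two cells with masses in the ratio $\theta:1$, the first containing $\{X'>0\}$ and the second containing $\{X'<0\}$. The conditional expectation of $X'$ given the cell is a positive multiple of $Z_\theta$.

By (2), $\rho(Z_\theta)\ge0$. So $\theta\ge\kappa$, which means $e_\kappa(X)\ge0$. Translating gives $e_\kappa\ge\rho$. □
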